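\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\lpone}{\mbox{\sc LP1}}
\newcommand{\lptwo}{\mbox{\sc LP2}}

\begin{document}
\title{Prophet Inequalities for Bayesian Multi-Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite-horizon Bayesian multi-armed bandit problem when
the arms must be tried in an order chosen by an adversary, and an
abandoned arm is lost. Guha and Munagala introduced this problem and
showed that the two restrictions together cost at most a factor of $4$.
The problem contains the classical prophet inequality, whose constant
$2$ is known to survive when exploration is paid for in money. We ask
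whether it survives when exploration is paid for in time.

It does not, but it nearly does: the worst-case factor lies between
$2.018$ and $2.2$. The standard weakly coupled relaxation cannot prove
this, since we show that its gap is exactly $1+\sqrt2$. We strengthen
the relaxation by a single constraint, which is quadratic in the length
of exploration. The same constraint lowers two other bounds of Guha and
Munagala. The price of irrevocability drops from $2$ to $1.77$, and the
approximation ratio under metric switching costs drops from
$4+\epsilon$ to $3.5+\epsilon$.
\end{abstract}

\section{Introduction.}
In the finite-horizon Bayesian Multi-Armed Bandit (MAB) problem, an
agent has $n$ independent arms with known priors and may play $K$ of
them in each of $T$ steps. A play yields a reward and updates the
posterior of the arm. The optimal policy moves freely among the arms.
An employer who tries out applicants as they appear has no such freedom:
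she does not choose who comes next, and she cannot recall someone she
has dismissed. This paper is about how much she loses.

\paragraph{The Adversarial Order Problem.} Guha and
Munagala~\cite[Section 4.1]{GM} formalized this situation. The arms are
presented in an adversarial order. The agent may skip an arm or play it
for as long as she likes, but may never return to it. They gave a policy
that earns a quarter of the unrestricted optimum, and used it as a step
towards bandits with switching costs.

Suppose that $K=1$, that one play reveals the mean of an arm, and that
$T\gg n$. Then the unrestricted policy sees every mean and takes the
largest, while the agent has to stop on one of them. This is the prophet
inequality of Krengel and Sucheston~\cite{KS}, and the tight factor is
$2$. The factor remains $2$ when values must be bought by costly
inspection~\cite{KWW}, and even when every alternative is a Markov
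decision process with costly actions~\cite{BLW}. It is therefore natural
to ask: {\em Does the prophet inequality hold, with constant $2$, for
Bayesian bandits?}

\paragraph{Exploration Paid for in Time.} The usual proofs of the factor
$2$ rely on proportionality. If the resource is still available with
probability $s$, then the next alternative yields $s$ times its reward
and consumes $s$ times its share of the resource. For bandits only the
first half is true. An arm that is started with a fraction $s$ of the
horizon left may yield only $s$ times its reward, but it takes as many
plays to explore as it would have on the first day. We show that this
failure changes the constant, and that it changes it by at most ten percent.

\subsection{A Solution Recipe}
We follow the three steps of~\cite{GM}, and change each of them.
\begin{description}
\item[Single-arm Policies:] We separate the plays whose outcomes are
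used from those whose outcomes are not. A policy explores its arm, and
then either quits or {\em commits} to it for the rest of the horizon.
\item[Linear Program:] A policy that explores for a fraction $x$ of the
horizon is given the load $1-(1-x)^2$. We require the expected loads to
sum to at most $K$. The restrictions of the optimal policy to single
arms can violate this by a factor close to $2$. We prove that the
constraint is valid nevertheless, because under the corresponding prices
an arm gains nothing by waiting.
\item[Scheduling:] We admit arms at random, so that every arm earns a
fixed fraction of its LP reward. The time lost to the failure of
proportionality is controlled by a quadratic potential, and the load
bounds both the growth of this potential and the damage that it does.
\end{description}

\subsection{Problem Definitions, Results, and Roadmap}
Approximation ratios are at least $1$, and all our algorithms run in time
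polynomial in $T$ and the sizes of the state spaces. The model
of~\cite{GM} also allows a budget on each arm. Our bound of $1+\sqrt2$
allows budgets. The other upper bounds assume that there are none, so
that any arm can be played up to the horizon.

\paragraph{Adversarial Order.} In Section~\ref{sec:lower} we give an
instance with $K=1$ on which every policy that respects the order loses
a factor greater than $2.018$ (Theorem~\ref{thm:lower}). This answers
the question above in the negative. In Sections~\ref{sec:lp}
and~\ref{sec:main} we give a $2.2$-approximation for every $K$
(Theorem~\ref{thm:main}). We do not determine the exact constant. Before
either result, in Section~\ref{sec:lpone}, we show that the best possible
factor against the relaxation used in~\cite{GM} is $1+\sqrt2\approx2.414$.

\paragraph{Random Order and Irrevocability.} When the agent chooses the
order but still cannot revisit an arm, Farias and Madan~\cite{FM} bounded
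the loss by $8$. Guha and Munagala improved this to $2$, which is tight
against their relaxation. In Section~\ref{sec:random} we obtain $1.77$
for every $K$. For $K=1$ a uniformly random order suffices.

\paragraph{Metric Switching Costs.} Here the arms lie in a metric space,
$K=1$, and the total distance traveled is bounded. In
Section~\ref{sec:metric} we improve the $(4+\epsilon)$-approximation
of~\cite{GM} to $3.5+\epsilon$.

\subsection{Related Work}
The closest work is~\cite{GM}, and we know of no later published
improvement of the three bounds above. In the prophet inequalities of
Kleinberg, Waggoner and Weyl~\cite{KWW} and of Bowers, Lindgren and
Waggoner~\cite{BLW}, exploring one alternative does not reduce the worth
of the others. In prophet inequalities over time~\cite{APS,CO} a value is
collected for a chosen duration, but it is observed on arrival and its
arrival time is fixed.

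Weakly coupled relaxations go back to Whittle~\cite{Whittle}. Versions
with a constraint or a price for every time step are used
in~\cite{GKMR,Ma,BS}. The proof of Lemma~\ref{lem:dual} uses such prices.
What is new is that for affine prices the time index can be removed.
Policies that explore and then select, coupled by two constraints, appear
in budgeted learning; see Guha~\cite{Guha} for recent results. There the
two constraints describe two separate resources, and the optimal policy
satisfies both directly.

Several scheduling ideas are borrowed. Admitting each arrival with a
probability that equalizes the guarantees is due to Alaei~\cite{Alaei}.
The prices in Section~\ref{sec:random}, and the split into utility and
revenue, come from~\cite{EHKS,LS}. The reduction to orienteering is
from~\cite{GM}, and balancing a price against the total surplus is
standard~\cite{KW,GM}.

\section{Preliminaries: State Spaces, Policies and Truncation}
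Arm $i$ has a finite acyclic state space $\mathcal S_i$ with root
$\rho_i$. The depth $d(u)\le T$ of a state is the number of plays that
lead to it. A play in state $u$ has expected reward $r_u\ge0$ and moves
the arm to $v$ with probability $\p_{uv}$, independently of the other
arms. The only consequence of Bayes' rule that we use is the martingale
property $r_u=\sum_v\p_{uv}r_v$.

A policy plays at most $K$ distinct arms per step. Its {\em value} is
its expected total reward divided by $T$, and $OPT$ is the largest value
of any policy.

\begin{definition}
A policy is {\em irrevocable} if the plays of each arm occupy consecutive
steps. It {\em respects} an order of the arms if it is irrevocable and
starts the arms that it plays in that order (ties are allowed).
\end{definition}

The adversary knows the instance and the algorithm, and fixes the order
before any play is made or any coin is tossed. Our algorithms know all
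the priors, but need to learn the order only as it unfolds. Our lower
bounds hold even if the order is announced.

\paragraph{Single Arm Policies.} A single-arm policy $P$ is a randomized
stopping rule that makes $N\le T$ consecutive plays of one arm. Its
{\em length} is $L=N/T$. We write $c(P)=\E[L]$, and $w(P)$ for its value.
The standard relaxation, which satisfies $OPT\le\lpone$ \cite{GM}, is
\[
\lpone=\max\Big\{\sum_i w(P_i)\ \Big|\ \sum_i c(P_i)\le K\Big\}.
\]
We need the following form of the Truncation Theorem of~\cite{GM} (see
also~\cite{FM}).

\begin{lemma}\label{lem:trunc}
If $P$ is cut off after $sT$ plays, its value is at least $s\,w(P)$.
\end{lemma}
\begin{proof}
Let $\mu\ge0$ be $r_u$ at the state where the uncut run ends. By optional
stopping, the conditional expectation of $\mu$ just before any play is
the expected reward of that play. So the total reward is $\E[\mu N]$
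without the cut, and $\E[\mu\min\{N,sT\}]\ge s\,\E[\mu N]$ with it.
\end{proof}

\paragraph{List Scheduling.} Number the arms in the given order, and view
the $K$ plays of a step as $K$ {\em tracks}. Let $s_{ij}\in[0,1]$ be the
fraction of the horizon left on track $j$ once the runs of arms
$1,\dots,i-1$ on it have ended. Put $s_i^*=\max_j s_{ij}$ and
$\bar s_i=\frac1K\sum_j s_{ij}$. Arm $i$ is considered as soon as a track
is free, that is, when $s_i^*T$ steps remain. If it is {\em admitted},
its policy $P_i$ runs on that track until it ends or the horizon is
reached. Such a schedule respects the order.

Let $A_i$ indicate that arm $i$ is admitted, and let $L_i$ be the length
of an uncut run of $P_i$. That run is independent of $A_i$ and of all
the $s_{ij}$. By Lemma~\ref{lem:trunc}, the schedule has value at least
\begin{equation}\label{eq:list}
\sum_i \E[A_i s_i^*]\,w(P_i).
\end{equation}

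\section{Adversarial Orders and the Standard Relaxation}\label{sec:lpone}
We first determine how far (\lpone) can go. The arms in the tight example
are used again in Section~\ref{sec:lower}.

\subsection{A $(1+\sqrt2)$-Approximation}
\begin{theorem}\label{thm:lpone}
One can compute single-arm policies whose list schedule, with every arm
admitted, has value at least $(\sqrt2-1)\lpone$ in every order.
\end{theorem}
\begin{proof}
Take an optimal solution of (\lpone) and discard null policies. Write
$w_i=w(P_i)$ and $c_i=c(P_i)/K$, and let $a=2-\sqrt2$. If
$\sum_ic_i\le a$, keep every policy and put $\lambda=0$. Otherwise keep
policies in decreasing order of $w_i/c_i$ until their $c_i$ sum to
exactly $a$, mixing the last one with the null policy if necessary, and
let $\lambda$ be the ratio of the last one.

Let $Q$ be the sum of $w_i-\lambda c_i\ge0$ over the kept policies. The
discarded part has ratio at most $\lambda$, so $\lpone\le\lambda+Q$. In
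any order $\E[s_i^*]\ge\E[\bar s_i]\ge1-\sum_{j<i}c_j$, where only kept
policies are counted. By~(\ref{eq:list}) the value is at least
\[
\sum_i\big((w_i-\lambda c_i)+\lambda c_i\big)\Big(1-\sum_{j<i}c_j\Big)
\ \ge\ Q(1-a)+\lambda\Big(a-\frac{a^2}2\Big)=(\sqrt2-1)(Q+\lambda).\qedhere
\]
\end{proof}

This proof only shortens the policies of the relaxation. It therefore
also applies when budgets forbid plays in some states, as in~\cite{GM}.

\subsection{Lottery Arms and a Tight Lower Bound}
\begin{definition}
A {\em lottery arm} $(b,a)$, with $a,b\ge0$, is {\em lucky} with
probability $\epsilon$. Every play pays $b+a/\epsilon$ if the arm is
lucky, and $b$ otherwise. For $K=1$, the {\em score} of a fixed sequence
of plays of lottery arms is computed as follows. Every play of an arm
scores its $b$. The first play of an arm scores an additional $am$, where
$m$ is the number of steps left, counting the current one.
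\end{definition}

\begin{lemma}\label{lem:lottery}
Fix $K=1$, the horizon, and an ordered set of lottery arms. As
$\epsilon\to0$, the largest expected total reward of a policy that
respects the order tends to the largest score of a sequence that respects it.
\end{lemma}
\begin{proof}
Given a sequence, follow it until a lucky arm is found, and then stay on
that arm. This earns at least $(1-\epsilon)^n$ times the score.

Conversely, take a deterministic policy and the sequence that it follows
when no arm is lucky. It follows this sequence with probability at least
$1-n\epsilon$, so the terms $b$ agree with the score up to $O(\epsilon)$.
Let $M_i$ be the number of steps left at the first play of arm $i$, or
$0$ if there is none. Since $M_i$ is independent of whether $i$ is lucky,
the terms $a_i/\epsilon$ contribute at most $a_i\E[M_i]$. This too agrees
with the score up to $O(\epsilon)$.
\end{proof}

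\paragraph{Tightness of Theorem~\ref{thm:lpone}.} Let $A=\sqrt2-1$.
Present $T$ arms $(0,1)$, followed by one arm $(0,AT)$. A sequence that
tries $xT$ arms of the first kind scores at most
\[
T^2\big(x-x^2/2+A(1-x)\big)+O(T)\ \le\ T^2(1+A^2)/2+O(T).
\]
For small $\epsilon$, the relaxation can try the last arm and $T-2$ of
the others, continuing on each lucky one. Its total reward is
$T^2(1+A)-O(T)$. The ratio tends to $2(1+A)/(1+A^2)=1+\sqrt2$.

\section{The Prophet Constant Exceeds $2$}\label{sec:lower}
The last example says little about $OPT$, which is far below \lpone\
there. We now start from the classical tight example for the prophet
inequality: a safe arm followed by a lottery. Between these we insert two
groups of arms whose exploration is worthwhile only if it is done early.
The more urgent group is placed later.

\begin{theorem}\label{thm:lower}
For every $C<2053/1017=2.0186\ldots$ there is an instance with $K=1$ and
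an order such that every policy respecting the order has value less than
$OPT/C$. This remains true if $OPT$ is replaced by the value of the best
policy that respects the reverse order.
\end{theorem}
\begin{proof}
Let $T=9N$ with $N$ large, and present the following lottery arms from
left to right.
\[
\begin{array}{l|cccc}
\mbox{type}&\mathsf S&\mathsf B&\mathsf C&\mathsf J\\ \hline
\mbox{number of arms}&1&3N&N&1\\
(b,a)&(113,\,0)&(108,\,2/N)&(0,\,18/N)&(0,\,108)
\end{array}
\]
By Lemma~\ref{lem:lottery} it suffices to compare scores. Measure elapsed
time $v\in[0,9]$ in units of $N$ steps. In the reverse order, play every
arm once and then stay on $\mathsf S$. Up to $O(1)$, this scores
\[
N\Big(972+\int_0^1 18(9-v)\,dv+\int_1^4\big(108+2(9-v)\big)\,dv+5\cdot113\Big)=2053N .
\]

Now take a sequence that respects the given order. Credit the score of
$\mathsf J$ as $108$ for each step from its first play onward. Then
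subtract $108$ from every step, which is $972N$ in all. What is left is
$5$ for a play of $\mathsf S$, $2(9-v)$ for the first play of a
$\mathsf B$ arm, $18(3-v)$ for the first play of a $\mathsf C$ arm, and
at most $0$ for any other step. Suppose that the sequence plays
$\mathsf S$ for $xN$ steps and tries $(t-x)N$ arms of type $\mathsf B$,
so that $x\le t\le\min\{x+3,9\}$. Its score is at most
$(972+\Phi)N+O(1)$, where
\[
\Phi=5x+\int_x^t2(9-v)\,dv+\int_t^{t+1}18(3-v)^+\,dv .
\]
We claim that $\Phi\le45$.

If $t\ge3$, the last integral vanishes. For $x\le6$ we get
$\Phi\le5x+(45-6x)\le45$. For $x\ge6$ we get
$\Phi\le5x+(9-x)^2=45-(9-x)(x-4)\le45$.

If $t\le3$, then $5\le2(9-v)$ on $[0,t]$, so the first two terms sum to
at most $18t-t^2$. For $t\le2$ the last integral is $45-18t$, and
$\Phi\le45-t^2$. For $2\le t\le3$ it is $9(3-t)^2$, and
$\Phi\le45-4(2t-3)(3-t)\le45$.

Thus the score is at most $1017N+O(1)$, and the theorem follows.
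\end{proof}

In this instance each of $\mathsf S,\mathsf B,\mathsf C$ is worth an
extra $45N$ on its own. The given order allows no more than that in
total, while the reverse order collects $(25+39+45)N$, which is more than
twice as much.

\section{A Relaxation that Prices Exploration}\label{sec:lp}
In the tight example for (\lpone), about $T$ arms are each explored as
if this happened in the first step. We now add a constraint that rules
this out.

\paragraph{Roadmap:} Section~\ref{sec:def} defines the relaxation.
Section~\ref{sec:wait} proves, through its Lagrangian, that it is an
upper bound on $OPT$.

\subsection{Single Arm Policies that Commit}\label{sec:def}
From now on a single-arm policy has three actions in a state $u$ with
$d(u)<T$. It may {\em explore}, that is, play once and decide again. It
may {\em quit}. Or it may {\em commit}, that is, make $m_u=T-d(u)$ more
plays whatever their outcomes. By the martingale property, committing
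earns $m_ur_u$ in expectation.

\begin{definition}
Let $\psi(x)=1-(1-x)^2$. If $P$ makes $\tau$ exploring plays, its
{\em load} is $\eta(P)=\E[\psi(\tau/T)]$.
\end{definition}

Since $\psi(x)\le2x$, we have $\eta(P)\le2c(P)$. The new relaxation is
\[
\lptwo=\max\Big\{\sum_i w(P_i)\ \Big|\ \sum_i c(P_i)\le K,\quad\sum_i\eta(P_i)\le K\Big\}.
\]
This is a linear program of polynomial size. Let $x_u,y_u\ge0$ be the
probabilities of exploring and of committing at $u$. They describe a
policy exactly when $x_{\rho_i}+y_{\rho_i}\le1$ and
$x_v+y_v\le\sum_ux_u\p_{uv}$ at the other states. In these variables,
\[
w=\frac1T\sum_ur_u(x_u+m_uy_u),\qquad
c=\frac1T\sum_u(x_u+m_uy_u),\qquad
\eta=\frac1{T^2}\sum_u(2m_u-1)x_u .
\]

\subsection{The Lagrangian: Waiting Does Not Help}\label{sec:wait}
For $\lambda,\beta\ge0$, let $Q_i(\lambda,\beta)\ge0$ be the maximum of
$w(P)-\lambda c(P)-\beta\eta(P)$ over the policies for arm $i$. Linear
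programming duality gives
\begin{equation}\label{eq:duality}
\lptwo=\min_{\lambda,\beta\ge0}\Big\{K(\lambda+\beta)+\sum_iQ_i(\lambda,\beta)\Big\}.
\end{equation}
Fix $\lambda,\beta$ and put $b=\beta/T$. Let $G(u,0)=0$, and for
$1\le m\le m_u$ let
\begin{equation}\label{eq:dp}
G(u,m)=\max\Big\{0,\ \ m(r_u-\lambda),\ \ r_u-\lambda-b(2m-1)+\sum_v\p_{uv}G(v,m-1)\Big\}.
\end{equation}
For $m=m_u$ the three terms correspond to quitting, committing and
exploring. Hence $G(\rho_i,T)=T\,Q_i(\lambda,\beta)$. The values with
$m<m_u$ describe an arm that has been left waiting. Waiting makes
exploration cheaper, so the next lemma is not automatic.

\begin{lemma}\label{lem:wait}
$G(u,m)\ge G(u,m-1)$ for all $1\le m\le m_u$.
\end{lemma}
\begin{proof}
Since $G\ge0$, it suffices to show that $h(u,m)=G(u,m)/m$ is
nondecreasing in $m\ge1$. Write $a=r_u-\lambda$. Then
$h(u,1)=\max\{0,a\}\le h(u,2)$. For $m\ge2$, the third term
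of~(\ref{eq:dp}) divided by $m$ equals
\[
a-b+\Big(1-\frac1m\Big)D_m,\qquad\mbox{where } D_m=\sum_v\p_{uv}h(v,m-1)-a-b .
\]
If $D_m\le0$, this is at most $a$, and it stays at most $a$ when $D_m$ is
replaced by $0$. Therefore
\[
h(u,m)=\max\Big\{0,\ \ a,\ \ a-b+\Big(1-\frac1m\Big)D_m^+\Big\}.
\]
For $m\ge3$, induction on $m$ gives $D_m\ge D_{m-1}$. Both factors of the
last product are nonnegative and nondecreasing, so $h(u,m)\ge h(u,m-1)$.
\end{proof}

\begin{lemma}\label{lem:dual}
Consider any policy for the $n$ arms, and let $\pi_i$ be the probability
that it ever plays arm $i$. For all $\lambda,\beta\ge0$, its value is at
most $K(\lambda+\beta)+\sum_i\pi_iQ_i(\lambda,\beta)$.
\end{lemma}
\begin{proof}
Charge $\lambda+b(2m-1)$ for every play made with $m$ steps left. The
charges total at most $K(\lambda T+bT^2)=KT(\lambda+\beta)$. The
{\em profit} of an arm is its reward minus its charges.

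Condition on any history after which $m$ steps are left and arm $i$ is in
state $u$, and also on the next action. Note that $m\le m_u$. We claim
that the expected future profit of arm $i$ is at most $G(u,m)$, and use
induction on $m$. If the arm is played next, the profit is at most the
third term of~(\ref{eq:dp}). If not, it is at most $G(u,m-1)\le G(u,m)$
by Lemma~\ref{lem:wait}.

Apply the claim at the first play of arm $i$, and use
$G(\rho_i,m)\le G(\rho_i,T)$. The expected profit of the arm is then at
most $\pi_iT\,Q_i(\lambda,\beta)$. Add the profits and the charges, and
divide by $T$.
\end{proof}

Together with~(\ref{eq:duality}), this proves that the new constraint is valid.

\begin{corollary}\label{cor:valid}
$OPT\le\lptwo$.
\end{corollary}

\section{A $2.2$-Approximation for Adversarial Orders}\label{sec:main}
We now schedule an optimal solution $\{P_i\}$ of (\lptwo).

\paragraph{Roadmap:} Section~\ref{sec:pot} bounds the effect of one run
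on one track. Section~\ref{sec:res} constructs the admission
probabilities, and Section~\ref{sec:final} combines the two.

\subsection{A Quadratic Potential}\label{sec:pot}
Define $\kappa(s)=1-s^2$ for $0<s\le1$, and $\kappa(0)=0$. This vanishes
on untouched tracks and on exhausted ones, which are the only two kinds
that occur in the classical prophet inequality. For a run of length $L$,
put $z=\psi(L)$ if $L<1$, and $z=0$ if $L=1$. A run with $L<1$ consists
of exploring plays only. So the run of $P_i$ satisfies
$\E[z_i]\le\eta(P_i)$.

\begin{lemma}\label{lem:step}
Let $s,L\in[0,1]$ and $s'=(s-L)^+$. Then
\[
\mbox{(a)}\ \ s^2-s'^2\le s\,\psi(L),\qquad
\mbox{(b)}\ \ \kappa(s')-\kappa(s)\le sz,\qquad
\mbox{(c)}\ \ s-s'\le sL+\tfrac12z\,\kappa(s).
\]
\end{lemma}
\begin{proof}
(a) If $L\le s$, the left side is $2sL-L^2\le s(2L-L^2)$. Otherwise it is
$s^2\le sL\le s\psi(L)$.

(b) If $s'=0$, the left side is not positive. Otherwise $L<1$, and the
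claim is (a).

(c) There is equality if $s=0$ or $L=1$, so assume neither. If $L\le s$,
then $(2-L)(1+s)\ge(2-s)(1+s)\ge2$, and hence
\[
s-s'-sL=L(1-s)\le\tfrac12L(2-L)(1-s^2)=\tfrac12\psi(L)\kappa(s).
\]
If $L>s$, the case just proved gives
$s-s'-sL=s(1-L)\le s(1-s)\le\frac12\psi(s)\kappa(s)$, and $\psi$ is increasing.
\end{proof}

The term $sL$ in (c) is what proportionality would give. The other term
bounds the waste.

\subsection{The Admission Probabilities}\label{sec:res}
Put $c_i=c(P_i)/K$ and $\eta_i=\eta(P_i)/K$. Then $\sum_ic_i\le1$,
$\sum_i\eta_i\le1$ and $\eta_i\le2c_i$. Let $B_i=\sum_{j<i}\eta_j$, and define
\begin{equation}\label{eq:g}
g_1=2.2,\qquad g_{i+1}=g_i-c_i-\frac{\eta_iB_i}{2g_i}.
\end{equation}
Note that $g_i$ depends only on the arms that precede $i$.

\begin{lemma}\label{lem:g}
$g_i\ge1$ for $i=1,\dots,n+1$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the solution on $[0,1]$ of
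\[
\gamma(0)=1,\qquad\gamma'(x)=\frac12+\frac{1-x}{2\gamma(x)},
\]
and let $\delta(x)=\gamma(x)-x/2$. Since $\gamma$ is increasing,
$\delta'=(1-x)/(2\gamma)$ is nonnegative and decreasing. So $\delta$ is
nondecreasing and concave.

To evaluate $\gamma(1)$, write $t=1-x$. The functions
\[
\ln(2\gamma^2+\gamma t+t^2)\qquad\mbox{and}\qquad
\frac2{\sqrt7}\arctan\frac{\sqrt7\,t}{4\gamma+t}
\]
have derivatives $1/(2\gamma)$ and $-1/(2\gamma)$ with respect to $x$, so
their sum is constant. Comparing $x=0$ with $x=1$ gives
\[
\gamma(1)=\sqrt2\,\exp\Big(\frac1{\sqrt7}\arctan\frac{\sqrt7}5\Big)
<\sqrt2\,e^{0.18398}<1.6999,
\]
where we used five terms of the series for $\arctan$. Thus $\delta(1)<1.1999$.

Let $F_i=\sum_{j\ge i}\eta_j\le1-B_i$. We show by induction that
\begin{equation}\label{eq:inv}
g_i\ \ge\ \delta(F_i)+\sum_{j\ge i}c_j .
\end{equation}
This holds for $i=1$. If it holds for $i$, then
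$g_i\ge\delta(F_i)+F_i/2=\gamma(F_i)\ge1$. By concavity,
\[
\frac{\eta_iB_i}{2g_i}\le\eta_i\,\frac{1-F_i}{2\gamma(F_i)}
=\eta_i\,\delta'(F_i)\le\delta(F_i)-\delta(F_{i+1}),
\]
which gives~(\ref{eq:inv}) for $i+1$.
\end{proof}

\subsection{The Final Scheduling}\label{sec:final}
The policy is shown in Figure~\ref{fig:main}. For $K=1$ it admits arm $i$
with probability $1/g_i$. For $K>1$ the runs on other tracks may be
unfinished when arm $i$ is considered, so that $s_i^*$ is known but
$\bar s_i$ is not. The policy uses $\sigma_i$, the conditional
expectation of $\bar s_i$ given the history. It is computed by a backward
recursion over the states of each running arm, and it is at most $s_i^*$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}\small
{\bf The Policy for an Adversarial Order}
\begin{enumerate}
\item Solve (\lptwo) to obtain the policies $P_i$.
\item Consider the arms in the given order, each as soon as a track is
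free. While the horizon has not been reached:
\begin{enumerate}
\item Compute $g_i$ from~(\ref{eq:g}).
\item With probability $\sigma_i/(g_is_i^*)$, run $P_i$ on the free
track. Otherwise skip arm $i$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{Scheduling a solution of (\lptwo).\label{fig:main}}
\end{figure}

\begin{theorem}\label{thm:main}
For every $K$ and every order, the policy in Figure~\ref{fig:main}
respects the order and has value at least $\lptwo/2.2\ge OPT/2.2$.
\end{theorem}
\begin{proof}
The probabilities are valid by Lemma~\ref{lem:g}. For any bounded
function $f$, the definition of $\sigma_i$ and the independence of $L_i$ give
\begin{equation}\label{eq:tower}
\E\big[A_if(s_i^*,L_i)\big]=\frac1{g_i}\,\E\Big[\frac{\bar s_i}{s_i^*}\,f(s_i^*,L_i)\Big],
\end{equation}
with $0/0=0$. Let $X_i=\E[\bar s_i]$ and
$Y_i=\E\big[\frac1K\sum_j\kappa(s_{ij})\big]$, so that $X_1=1$ and
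$Y_1=0$. Since $\kappa(s)/s$ is decreasing on $(0,1]$, every track has
$s_{ij}\,\kappa(s_i^*)/s_i^*\le\kappa(s_{ij})$. Hence
$\E[\bar s_i\,\kappa(s_i^*)/s_i^*]\le Y_i$.

Admitting arm $i$ changes one track, from $s_i^*$ to $(s_i^*-L_i)^+$.
Parts (c) and (b) of Lemma~\ref{lem:step}, with~(\ref{eq:tower}), give
\[
X_{i+1}\ge X_i-\frac1{g_i}\Big(c_iX_i+\frac{\eta_iY_i}2\Big),
\qquad
Y_{i+1}\le Y_i+\frac{\eta_iX_i}{g_i}.
\]
We show by induction that $Y_i\le B_iX_i/g_i$ and that $X_i/g_i$ is
nondecreasing. The bound on $Y_1$ is trivial. Given the bound on $Y_i$,
the first inequality and~(\ref{eq:g}) yield
\[
X_{i+1}\ge\frac{X_i}{g_i}\Big(g_i-c_i-\frac{\eta_iB_i}{2g_i}\Big)=\frac{X_i}{g_i}\,g_{i+1}.
\]
The second then yields
$Y_{i+1}\le B_{i+1}X_i/g_i\le B_{i+1}X_{i+1}/g_{i+1}$, which completes
the induction.

By~(\ref{eq:tower}), $\E[A_is_i^*]=X_i/g_i\ge1/g_1$ for every arm. The
theorem follows from~(\ref{eq:list}) and Corollary~\ref{cor:valid}.
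\end{proof}

\paragraph{Remark:} To keep the numbers short, each $g_{i+1}$ may be
rounded down by up to $10^{-4}/n$. Inequality~(\ref{eq:inv}) starts with
slack $10^{-4}$, and the proof above needs only ``$\le$'' in~(\ref{eq:g}).

\section{Other Traversal Dependent Problems}
The relaxation (\lptwo) does not refer to the order. We apply it to two
more problems from~\cite{GM}. With a single track we write $s_i$ for
$s_i^*$, and $s_i'$ for the fraction left after arm $i$.

\subsection{Random Orders and the Price of Irrevocability}\label{sec:random}
\begin{theorem}
Let $\alpha=\frac34-\frac1{2e}>1/1.77$. For $K=1$ and a uniformly random
order, there is a policy that respects the order and has expected value
at least $\alpha\,\lptwo$. For every $K$, there is an irrevocable policy
of value at least $\alpha\,\lptwo\ge\alpha\,OPT$.
\end{theorem}
\begin{proof}
Let $K=1$, and take any feasible solution of (\lptwo), with parameters
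$w_i,c_i,\eta_i$. Scale the rewards so that $\sum_iw_i=1$. Draw $n$
uniform numbers in $[0,1]$ and give them to the arms in increasing order
of arrival. The resulting labels $t_i$ are independent and uniform. Let
$p(t)=1-e^{t-1}$, and admit arm $i$ if $w_i>p(t_i)c_i$.
By~(\ref{eq:list}), the value is at least
\begin{equation}\label{eq:split}
\sum_i\E\big[s_i\,(w_i-p(t_i)c_i)^+\big]+\sum_i\E\big[p(t_i)A_is_iL_i\big].
\end{equation}

Let $s(t)=(1-\sum_{j:t_j<t}A_jL_j)^+$. Given $t_i=t$, the variable $s_i$
is distributed as $s(t)$ with arm $i$ deleted, and so has mean at least
$\E[s(t)]$. Moreover $\sum_i(w_i-p(t)c_i)^+\ge1-p(t)$. The first sum
in~(\ref{eq:split}) is therefore at least $\int_0^1e^{t-1}\E[s(t)]\,dt$.

For the second sum, Lemma~\ref{lem:step}(b) gives
$\kappa(s_i)\le\sum_{j:t_j<t_i}z_j$. By Lemma~\ref{lem:step}(c),
\[
A_is_iL_i\ \ge\ (s_i-s_i')-\frac12\sum_{j:t_j<t_i}z_iz_j .
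\]
Since $p(t_i)=\int_{t_i}^1e^{t-1}dt$, we have
$\sum_ip(t_i)(s_i-s_i')=\int_0^1e^{t-1}(1-s(t))\,dt$. By independence,
the expected contribution of the subtracted terms is at most
\[
\frac12\sum_{i\ne j}\eta_i\eta_j\int_0^1t\,p(t)\,dt\ \le\ \frac12\Big(\frac12-\frac1e\Big).
\]
So~(\ref{eq:split}) is at least $(1-\frac1e)-\frac12(\frac12-\frac1e)=\alpha$.

For general $K$, solve (\lptwo) and assign every arm to an independent
uniformly random track. A fixed track sees the policies ``$P_i$ with
probability $1/K$, otherwise null''. These are feasible for $K=1$ and
have total value $\lptwo/K$. Run the policy above on each track.
\end{proof}

\subsection{Metric Switching Costs}\label{sec:metric}
Let $K=1$. The arms lie in a metric space, the agent starts at a given
arm, and on every decision path she may travel a total distance of at
most $D$. In this subsection $OPT$ is the best value under this
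constraint. Arms farther than $D$ from the start are deleted.

A {\em route} is a path of length at most $D$ from the start. Given
nonnegative prizes on the arms, the orienteering problem asks for the
route with the largest total prize. For every fixed $\epsilon>0$ it has a
polynomial time $(2+\epsilon)$-approximation~\cite{CKP}. For $\theta>0$,
we give arm $i$ the prize $o_i=Q_i(\theta,\theta/2)$, and let $P_i$ be a
policy that attains it.

\begin{lemma}\label{lem:route}
If a route has prize at least $\theta$, then running the policies $P_i$
along it has value at least $\theta$. If every route has prize at most
$\Pi$, then $OPT\le\frac32\theta+\Pi$.
\end{lemma}
\begin{proof}
Every run satisfies $L+\frac12\psi(\tau/T)\ge\psi(L)$. This is clear if
$L=1$, and otherwise $\tau/T=L\ge\frac12\psi(L)$. So
$w(P_i)\ge o_i+\theta\,\E[\psi(L_i)]$. Let $s$ be the fraction of the
horizon left at the end of the route. By~(\ref{eq:list}) and
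Lemma~\ref{lem:step}(a), the value is at least
\[
\sum_i\E[s_i]\,o_i+\theta\sum_i\E[s_i^2-s_i'^2]\ \ge\ \theta\,\E[s]+\theta\,(1-\E[s^2])\ \ge\ \theta,
\]
where the sums run over the route. For the second claim, the arms played
by a feasible policy always lie on a route. Hence
$\sum_i\pi_io_i\le\Pi$, and Lemma~\ref{lem:dual} applies.
\end{proof}

\begin{theorem}
For $K=1$ and every fixed $\epsilon>0$, the Bayesian MAB problem with
metric switching costs has a polynomial time
$(3.5+\epsilon)$-approximation, by an irrevocable policy that follows a
fixed route.
\end{theorem}
\begin{proof}
Let $r=\max_ir_{\rho_i}$, which we may assume is positive. Call $\theta$
{\em good} if we find a route with prize at least $\theta$. The value
$r/2$ is good, because committing at once to the best arm gives that arm
a prize of at least $r/2$. No value above $nr$ is good, because
$o_i\le r$.

Run the orienteering algorithm for $\theta=(1+\epsilon)^jr/2$,
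$j=1,2,\dots$, until $\theta$ exceeds $nr$, and take the largest good
$\theta$. By Lemma~\ref{lem:route}, its route has value at least
$\theta$. At the next value $\theta'=(1+\epsilon)\theta$, every route has
prize at most $(2+\epsilon)\theta'$. The same lemma then gives
$OPT\le(3.5+\epsilon)(1+\epsilon)\theta$. Rescaling $\epsilon$ completes
the proof.
\end{proof}

\section{Conclusions}
When exploration and exploitation share one finite horizon, an
adversarial order can cost more than the classical factor of $2$, and it
never costs more than $2.2$. The upper bound comes from one additional
coupling constraint, which also improves the known guarantees for
irrevocable policies and for metric switching costs.

The exact constant remains open. It is also open whether $1+\sqrt2$ can
be improved when arms have budgets; our proof that (\lptwo) is an upper
bound, and our use of it, rely on the ability to commit up to the
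horizon. Finally, we do not know whether the factor $e/(e-1)$ for prophet
inequalities in random order~\cite{EHKS} extends to bandits, or fails as
the factor $2$ does.

\end{document}
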